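# The Limits of Laplacian Eigenvectors for the Binary Hypergraph Stochastic Block Model at Logarithmic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the balanced, assortative, two-community hypergraph stochastic block model with bounded hyperedge sizes and degrees of order $\log n$, strictly above the connectivity threshold. We find the sharp threshold for exact recovery by thresholding one eigenvector of the combinatorial Laplacian. Above it, the signs of the Fiedler vector succeed. Below it, every eigenvector fails at every cut level. For each hyperedge size $m\ge3$ there are parameters for which this threshold is stricter than the min-bisection threshold, so the main claim of [Li24] does not hold in general. We also prove that all eigenvectors whose eigenvalues are at least $\varepsilon\log n$ away from the two nonzero eigenvalues of the expected Laplacian are uninformative: none of their cuts is asymptotically better than a random guess. This proof needs no eigenvalue gap.

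**Contents.** 1 Introduction · 2 Main Results · 3 Degrees, Expansion and Resolvents · 4 Strong Consistency · 5 Uninformative Eigenvectors · 6 Conclusion

## 1 Introduction

Group interactions, such as co-authorships, are often stored as a table that counts how many times each pair of individuals met. A standard way to find two communities in such a table is to form its Laplacian, compute one eigenvector, and split the vertices at some level. The second eigenvector and the level zero are customary, but any other choice is allowed.

This paper asks which eigenvectors carry the communities. When degrees are of order $\log n$, vertices of unusual degree create polynomially many eigenvalues that the expected Laplacian does not have. Perturbation theory does not describe the corresponding eigenvectors. Knowing that such a vector is localized would not settle the question either, because the partition is decided by its many tiny entries. We study those entries directly.

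### 1.1 Hypergraphs and Their Laplacians

**Definition 1.1.** *(Adjacency matrix and Laplacian)* Let $G$ be a hypergraph on $V=[n]$. For $i\ne j$, let $A_{ij}$ be the number of hyperedges containing both $i$ and $j$, and let $A_{ii}=0$. Put $d_i=\sum_jA_{ij}$, $D=\operatorname{diag}(d_i)$ and $L=D-A$. The eigenvalues of $L$ are $0=\lambda_1\le\lambda_2\le\cdots$. A *Fiedler vector* is an eigenvector for $\lambda_2$.

Neighbors, paths and distances refer to the graph $\{ij:A_{ij}>0\}$. The set of neighbors of $v$ is $N(v)$, and the *star* of $v$ is the set of hyperedges containing it.

### 1.2 The Binary HSBM

Throughout, $\ell=\log n$.

**Definition 1.2.** *(Binary HSBM)* Fix a finite set $\mathcal M\subset\{2,3,\dots\}$ with maximum $M$, and constants $a_m,b_m$ for $m\in\mathcal M$. Let $\sigma\in\{\pm1\}^n$ define communities $V_\pm$ of size $n/2$. For $m\in\mathcal M$, each $m$-subset of $V$ is a hyperedge independently. Its probability is $a_m\ell/\binom{n-1}{m-1}$ if it lies inside a community, and $b_m\ell/\binom{n-1}{m-1}$ otherwise.

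Define
$$\gamma_m=b_m+2^{1-m}(a_m-b_m),\qquad \gamma=\sum_m\gamma_m,$$
$$\kappa=\sum_m(m-1)\gamma_m,\qquad \beta=\sum_m(m-1)b_m,\qquad \mu=\kappa-\beta .$$
We always assume
$$a_m\ge b_m>0\ \text{ for all } m,\qquad \mu>0,\qquad\gamma>1. \tag{A}$$
The last condition places the model strictly above the connectivity threshold. Up to an error $O(\ell/n)$ in spectral norm, $\mathbb EA$ equals
$$\bar A=\frac{\ell}{n}\left(\kappa\mathbf 1\mathbf 1^\top+\mu\sigma\sigma^\top\right).$$
Thus, up to $o(1)$, $\mathbb EL$ has eigenvalue $0$ on $\mathbf 1$, eigenvalue $\beta\ell$ on $\sigma$, and eigenvalue $\kappa\ell$ on their orthogonal complement.

**Definition 1.3.** *(Sweep cuts and overlap)* The *sweep cuts* of $u\in\mathbb R^n$ are the sets $\{i:u_i>t\}$. The *overlap* of $u$ is
$$\operatorname{ov}(u)=\max_t\ \frac2n\Big|\sum_{i:\,u_i>t}\sigma_i\Big| .$$

The best sweep cut classifies a fraction $(1+\operatorname{ov}(u))/2$ of the vertices correctly. Exact recovery (strong consistency) requires overlap $1$. Overlap $o(1)$ rules out even weak recovery.

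### 1.3 Recent Works

The min-bisection threshold, written $I=1$ below, appears in [KBG18] and [GJ23]. When $I>1$, the second eigenvector of $A$ recovers $\sigma$ exactly. This is proved in [GJ23] for uniform hypergraphs, and in [Wan23] for non-uniform ones and for the normalized Laplacian. At logarithmic degree, a uniform hypergraph can be reconstructed from $A$ [BGP24], so $I=1$ is in general not an information-theoretic limit.

For graphs, Deng, Ling and Strohmer [DLS21] proved that the Fiedler vector of $L$ is strongly consistent down to the information-theoretic threshold. Their proof uses a minimum-degree condition, which they show is automatic there. Semirandom versions appear in [Bha+24]. Li's thesis [Li24], our starting point, states that the Fiedler vector succeeds for uniform hypergraphs whenever $I>1$. It asks about non-uniform models, and about spectral recovery below that threshold.

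Von Luxburg, Belkin and Bousquet [LBB08] identified the danger that low degrees pose to unnormalized spectral clustering. For the bottom of the Laplacian spectrum of random graphs, see [DR23] and its references. For localization of adjacency eigenvectors, see [ADK24]. These works concern eigenvalues or the large entries of eigenvectors. Backhausz and Szegedy [BS19] describe the entry distribution of all eigenvectors of random regular graphs, where degrees do not fluctuate.

### 1.4 Notations

We write $\|z\|_p^p=\sum_i|z_i|^p$ for every $p>0$. An unadorned norm is Euclidean or spectral, and $\|\cdot\|_{p\to p}$ is an operator norm. The restriction $z_S$ is extended by zero when needed. Put $W=A-\bar A$ and $s_i=\sigma_i(A\sigma)_i$.

For $H\subset V$, let $G^H$ consist of the hyperedges disjoint from $H$. Its matrices are $A^H,D^H,L^H$ and $W^H=A^H-\bar A$. We write $G^v$ for $G^{\{v\}}$, and $L_v=L-L^v$ for the Laplacian of the star of $v$.

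The positive constants $c,C$ may change from line to line and do not depend on $n$. "W.h.p." means with probability $1-o(1)$.

## 2 Main Results

**Algorithm 1** Laplacian spectral bisection

```
Input: adjacency matrix A
Form L = D - A.
Choose an eigenvector u of L and a level t.
Output the partition {i : u_i > t}, {i : u_i <= t}.
```

Our negative results hold even if $u$ and $t$ are chosen by someone who knows $\sigma$. Define
$$\varphi(x,y)=\gamma-\sum_m e^{-(m-1)x}\Big[(\gamma_m-b_m)e^{-(m-1)y}+b_m\cosh^{m-1}y\Big],$$
$$I=\max_{t\ge0}\varphi(0,t),\qquad J=\max_{t\ge0}\big(\varphi(t,0)-\beta t\big).$$
Here $I$ is the min-bisection exponent. The exponent $J$ governs the probability that a degree falls below the informative eigenvalue $\beta\ell$.

**Theorem 2.1.** *(Sharp threshold over all eigenvectors) Assume* (A).

1. *If $\min(I,J)>1$, then w.h.p. every Fiedler vector $u$ satisfies $\operatorname{sgn}(u)=\pm\sigma$.*
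2. *If $\min(I,J)<1$, then w.h.p. no sweep cut of any eigenvector of $L$ equals $V_+$ or $V_-$.*

**Theorem 2.2.** *(Uninformative eigenvectors) Assume* (A) *and fix $\varepsilon>0$. W.h.p., every eigenpair $(\lambda,u)$ of $L$ with $|\lambda-\beta\ell|\ge\varepsilon\ell$ and $|\lambda-\kappa\ell|\ge\varepsilon\ell$ satisfies*
$$\operatorname{ov}(u)\le\ell^{-1/10}.$$

**Corollary 2.3.** *Assume* (A) *and $J<1$, and fix $0<\varepsilon<1-J$. W.h.p., all eigenvectors for the eigenvalues $\lambda_k$ with $k\le n^{1-J-\varepsilon}$ have overlap at most $\ell^{-1/10}$.*

**Remark 2.4.** For graphs, $\varphi(t,0)-\beta t-\varphi(0,t)=b_2(\sinh t-t)\ge0$. Hence $J\ge I$, in agreement with [DLS21].

For $m$-uniform hypergraphs,
$$J=\gamma-b_m-b_m\log(\gamma/b_m).$$
If $\gamma=(1+\epsilon)b_m$ with $\epsilon\to0$, then $J\sim b_m\epsilon^2/2$, while $I\sim(m-1)b_m\epsilon^2/2$. Both exponents are homogeneous of degree one in $(a_m,b_m)$, so $J<1<I$ occurs for every $m\ge3$. For example, $m=3$, $a_3=27$, $b_3=9$ gives
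$$I=9-\tfrac92\sqrt3\approx1.206,\qquad J=\tfrac92-9\log\tfrac32\approx0.851 .$$
Here the adjacency eigenvector recovers every label, while the Fiedler vector does no better than guessing. This contradicts [Li24, Lemma 4.1]. The gap is the last inequality in the proof of Lemma 3.3 there, which fails at $m=3$, $x=3$.

Section 3 collects the tools. Theorem 2.1 is proved in Section 4, and Theorem 2.2 and its corollary in Section 5.

## 3 Degrees, Expansion and Resolvents

### 3.1 Rare Vertices

Call $v$ *$\delta$-reversed* if
$$d_v\le\ell/\delta,\qquad |d_v-\beta\ell|\ge\delta\ell,\qquad |s_v|\ge\delta\ell,\qquad (d_v-\beta\ell)s_v<0 .$$

**Lemma 3.1.** *Each of the following holds for some $\delta>0$.*

(a) *If $\min(I,J)>1$, then w.h.p. $d_i\ge(\beta+\delta)\ell$ and $s_i\ge\delta\ell$ for all $i$.*

(b) *If $\min(I,J)<1$, the probability $\pi_n$ that a given vertex is $\delta$-reversed satisfies $n\pi_n\to\infty$. W.h.p. each community has at least $n\pi_n/4$ such vertices.*

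(c) *If $0<\varepsilon<1-J$, then w.h.p. at least $n^{1-J-\varepsilon}$ vertices have $d_i\le(\beta-\delta)\ell$.*

*Proof.* Independence of the hyperedges gives, for fixed real $x,y$,
$$\mathbb E\,e^{-xd_i-ys_i}=n^{-\varphi(x,y)+o(1)},\qquad\nabla\varphi(0,0)=(\kappa,\mu).\tag{1}$$
The functions defining $I$ and $J$ are strictly concave, have slope $\mu>0$ at zero, and tend to $-\infty$. Let $t_I,t_J>0$ be their maximizers. Chernoff's bound and a union bound give (a).

Tilt the law of the star by $e^{-xd_i-ys_i}$. The hyperedges stay independent, and $(d_i,s_i)/\ell\to\nabla\varphi(x,y)$ in probability. Therefore every fixed neighborhood of $\nabla\varphi(x,y)$ has original probability at least
$$n^{-\varphi(x,y)+(x,y)\cdot\nabla\varphi(x,y)-o(1)}.$$
At $(t,0)$ with $t>t_J$, we have $\partial_1\varphi<\beta$ and $\partial_2\varphi>0$, and the exponent tends to $-J$ as $t\downarrow t_J$. At $(0,t)$ with $t>t_I$, we have $\partial_2\varphi<0$, and $\partial_1\varphi>\beta$ because $\cosh t>1$. The exponent tends to $-I$ as $t\downarrow t_I$. This gives the required expectations in (b) and (c).

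Each count is a sum of indicators, and each hyperedge affects at most $M$ of them. So every nonconstant term of the orthogonal (Hoeffding) decomposition occurs in at most $M$ indicators. The variance is therefore at most $M$ times the mean, and Chebyshev's inequality finishes the proof. □

### 3.2 Typical Structure

For $\eta>0$, let
$$X_\eta=\{i:\ |d_i-\kappa\ell|>\eta\ell\ \text{ or }\ |s_i-\mu\ell|>\eta\ell\}.$$
A neighbor $w$ of $x$ is *exceptional for $x$* if a path of length $0$, $1$ or $2$ that avoids $x$ joins $w$ to $X_\eta$.

We use the following result of [DW23], also stated in [Li24, Lemma 3.5]. If hyperedges of bounded size are independent, and each one of size $m$ has probability of order $\ell/\binom{n-1}{m-1}$, then $\|A-\mathbb EA\|\le C\sqrt\ell$ with probability $1-O(n^{-10})$.

**Lemma 3.2.** *There are $c_0,C>0$, and for each $\eta>0$ there are $\tau\in(0,\frac12)$ and $K,\varepsilon_1>0$, such that w.h.p.:*

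(a) *$c_0\ell\le d_i\le C\ell$ and $A_{ij}\le2$ for all $i,j$, and any two vertices have at most $C$ common neighbors. Moreover, $\|W\|\le C\sqrt\ell$ and $\sum_i[(d_i-\kappa\ell)^2+(s_i-\mu\ell)^2]\le n\ell^{3/2}$.*

(b) *$|X_\eta|\le n^{1-\tau}$.*

(c) *Every vertex has at most $K$ exceptional neighbors.*

(d) *Every $S$ with $|S|\le\varepsilon_1n/\ell$ satisfies $\sum_w((A\mathbf 1_S)_w-1)_+\le\eta\ell|S|$.*

(e) *$\min(d_{\min},\beta\ell)-2\eta\ell\le\lambda_2\le(\beta+o(1))\ell$.*

*Proof.* The degree bounds and (b) follow from (1) and Markov's inequality. For the lower degree bound, use a $t$ with $\varphi(t,0)>1$, which exists because $\gamma>1$. The sum in (a) has mean $O(n\ell)$, and $\mathbb P(A_{ij}\ge3)=O(\ell^3/n^3)$. Given a star of $i$ of size $O(\ell)$, the probability that three hyperedges through $j$ avoid $i$ and meet $N(i)\setminus\{j\}$ is $O(\ell^6/n^3)$. This bounds the number of common neighbors.

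For (c), let $B^x$ be the set of vertices within distance $2$, in $G^x$, of a vertex other than $x$ that belongs to the set $X_{\eta/2}$ computed in $G^x$. By (a), and (b) for $\eta/4$, w.h.p. all these sets have size at most $n^{1-c}$. The set $B^x$ is independent of the star of $x$. For a large constant $K'$, the probability that $|B^x|\le n^{1-c}$ and $K'$ hyperedges of the star meet $B^x$ is at most $n^{-2}$. So w.h.p. $|B^x\cap N(x)|=O(1)$ for all $x$.

Now take a path showing that $w$ is exceptional. If it uses no hyperedge through $x$, then $w\in B^x$. Otherwise its last such step ends in $B^x\cap N(x)$, and all its earlier vertices lie in $N(x)$. The bound on common neighbors leaves $O(1)$ choices for $w$.

For (d), fix $S$ of size $s$. The left side is increasing in the set of hyperedges. We may thus replace the hyperedges meeting $S$ by a dominating model in which each $x\in S$ emits, for each $m$, a Poisson$(C\ell)$ number of uniform $m$-sets containing $x$. With probability at least $1-n^{-3s}$, at most $C'\ell s$ sets are emitted.

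Reveal these sets in order. Call one a *collision* if a vertex other than its emitter lies in $S$ or in an earlier set. Each is a collision with conditional probability at most $\pi=C''\ell s/n$, and the left side of (d) is at most $M^2$ times the number of collisions. For small $\varepsilon_1$, the probability of more than $\eta\ell s/M^2$ collisions is at most
$$2^{C'\ell s}\pi^{\eta\ell s/M^2}\le\pi^{\eta\ell s/(2M^2)}.$$
There are at most $(eC''\ell/\pi)^s$ sets $S$ of size $s$, so a union bound proves (d).

For (e), let $z\perp\mathbf 1$ be a unit vector and let $X=X_\eta$. Then $\langle\sigma,z\rangle^2/n\le\|z_{X^c}\|^2+o(1)$, so
$$z^\top Lz\ge d_{\min}\|z_X\|^2+(\kappa-\eta-\mu)\ell\|z_{X^c}\|^2-o(\ell).$$
The upper bound follows from $\sigma^\top L\sigma=\sum_i(d_i-s_i)$. □

In particular, w.h.p. the kernel of $L$ consists of the constants, and all other eigenvalues lie in $[c\ell,C\ell]$. From now on we work on the event of Lemma 3.2, for whichever finitely many values of $\eta$ are in use.

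**Lemma 3.3.** *Let $\Lambda$ be a diagonal matrix of order at most $n$ with $|\Lambda_{ii}|\ge c\ell$. Let $\|B\|\le C\sqrt\ell$ and $\|B\|_{1\to1}\le C\ell$. Then*
$$\|(\Lambda-B)^{-1}\|\le C'/\ell,\qquad\|(\Lambda-B)^{-1}\|_{1\to1}\le n^{o(1)}.$$

*Proof.* Use the Neumann series. We have $\|\Lambda^{-1}B\|\le C/\sqrt\ell$ and
$$\|(\Lambda^{-1}B)^k\|_{1\to1}\le\min\{C^k,\ \sqrt n\,(C/\sqrt\ell)^k\}.$$
Apply the first bound for $k\le2\ell/\log\ell$ and the second for larger $k$. □

### 3.3 Eigenvectors Are Spread in Norms Close to the 1-Norm

For a constant $\rho>0$, put $p=p(\rho)=1+\log\rho/\log\ell$, so that $\ell^p=\rho\ell$. We repeatedly use
$$\Big|\sum_{i=1}^ka_i\Big|^p\le\max(1,k^{p-1})\sum_{i=1}^k|a_i|^p,\qquad y^p\asymp y\quad(\ell^{-2}\le y\le\ell^2).\tag{2}$$
The factor in the first inequality is $1+o(1)$ for $k=2$ and $O(1)$ for $k\le C\ell$. In particular, $\|Az\|_p^p+\|Lz\|_p^p\le C\ell\|z\|_p^p$.

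The next proof adapts the restricted isometry argument for expanders of [Ber+08].

**Lemma 3.4.** *Let $x_0,\rho>0$ satisfy $\rho|\kappa-x_0|<\kappa$, and let $p=p(\rho)$. There are $\eta,\varepsilon_1,C>0$ such that w.h.p. the following holds. For every eigenpair with $|\lambda-x_0\ell|\le\eta\ell$, every $t\in\mathbb R$, and every $S$ with $|S|\le\varepsilon_1n/\ell$,*
$$\|u\|_p^p\le C\,\|(u-t\mathbf 1)_{S^c}\|_p^p .$$

*Proof.* Let $z$ be supported on $S$, let $X=X_\eta$, and put $m_w=\max_{x\in N(w)}|z_x|^p$. Integrating Lemma 3.2(d) over the level sets of $|z|^p$ gives
$$\sum_w\big[(A|z|^p)_w-m_w\big]\le\eta\ell\|z\|_p^p.$$
Separating the largest term of $(Az)_w$ and using (2),
$$|(Az)_w|^p\ge(1-o(1))m_w-C\big[(A|z|^p)_w-m_w\big].$$
Every vertex has at most $K$ neighbors in $X$. Hence, with $C$ independent of $\eta$,
$$\sum_{w\notin X}|(Az)_w|^p\ge\sum_x(d_x-C\eta\ell)|z_x|^p .$$
For $w\notin X$ we have $|d_w-\lambda|^p\le(1+o(1))\rho(|\kappa-x_0|+2\eta)\ell$. Keeping only the rows outside $X$, we obtain
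$$\|(L-\lambda)z\|_p^p\ge(c_0-C\eta)\ell\|z_X\|_p^p+(\kappa-\rho|\kappa-x_0|-C\eta)\ell\|z_{X^c}\|_p^p\ge c\ell\|z\|_p^p\tag{3}$$
for small $\eta$.

Let $y=u-t\mathbf 1$. Since $(L-\lambda)y=\lambda t\mathbf 1$, we have $n|t|^p\le C\|y\|_p^p$, and therefore $\|u\|_p^p\le C\|y\|_p^p$. The vector $(L-\lambda)y_S$ is supported on at most $C\varepsilon_1n$ vertices, and it equals $\lambda t\mathbf 1-(L-\lambda)y_{S^c}$. By (3),
$$\|y_S\|_p^p\le C\varepsilon_1\|y\|_p^p+C\|y_{S^c}\|_p^p .$$
Decreasing $\varepsilon_1$ gives $\|y\|_p^p\le C\|y_{S^c}\|_p^p$. □

## 4 Strong Consistency

### 4.1 Sketch of Proof

Call a nonconstant eigenvector $u$ *separating* if $\langle\sigma,u\rangle=n$ and, for some $t$,
$$y_i:=\sigma_i(u_i-t)\ge0\quad\text{for all } i.$$
Every eigenvector of overlap $1$ has a separating multiple. Since $u\perp\mathbf 1$, a separating eigenvector satisfies
$$\|y\|_1=n,\qquad|t|\le1,\qquad\|u\|_1\le2n,\qquad\sigma_iu_i\ge-1.\tag{4}$$

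Part 2 of Theorem 2.1 has three steps. A very large entry would impose one sign on nearby vertices of both communities, so a separating eigenvector must be flat. Flatness forces its eigenvalue to be near $\beta\ell$. At that eigenvalue, $u_v\approx(A\sigma)_v/(d_v-\beta\ell)$, which has the wrong sign at a reversed vertex.

**Lemma 4.1.** *Fix $\varepsilon>0$ and $q\ge2$. W.h.p. every separating eigenvector with $|\lambda-\kappa\ell|\ge\varepsilon\ell$ satisfies $\|u\|_q\le C\ell^2n^{1/q}$.*

**Lemma 4.2.** *There is a sequence $\delta_n\to0$ such that w.h.p. every separating eigenvector satisfies*
$$|\lambda-\beta\ell|\le\delta_n\ell,\qquad\|u\|_\infty\le n^{\delta_n}.\tag{5}$$

**Lemma 4.3.** *Let $\min(I,J)<1$ and $\delta_n\to0$. W.h.p. there are $v_\pm\in V_\pm$ such that every eigenvector with $\langle\sigma,u\rangle=n$ that satisfies* (5) *has $u_{v_+}<0<u_{v_-}$.*

*Proof of Theorem 2.1, part 2.* A separating eigenvector has $u_{v_+}\ge t\ge u_{v_-}$. Lemmas 4.2 and 4.3 exclude this. □

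Part 1 uses the leave-one-out method of [ZB18], [Abb+20] and [DLS21], as does [Li24]. It is proved at the end of this section.

### 4.2 Proof

*Proof of Lemma 4.1.* Take $\eta<\min(\varepsilon,\beta)/4$ and $X=X_\eta$. Every vertex outside $X$ has at least $c\ell$ neighbors in each community. At such vertices, $d_w-\lambda$ has order $\ell$ and the sign of $\kappa\ell-\lambda$.

Let $X^{(j)}$ and $U^{(j)}$ be the sets of vertices at distance exactly $j$, and at least $j$, from $X$. Put $n_j=\|u_{X^{(j)}}\|_q$. For $j=1,2$, Lemma 3.2(c) has two consequences:

- Each vertex of $U^{(j)}$ has at most $K$ neighbors in $X^{(j-1)}$.
- For $x\in X^{(j-1)}$, all but $K$ of its neighbors are *private*: they lie in $X^{(j)}$, and $x$ is their only neighbor in $X^{(j-1)}$.

On $U^{(j)}$, the eigenvalue equation reads
$$u=(D-\lambda)^{-1}Au_{X^{(j-1)}}+f^{(j)},\qquad f^{(j)}=(D-\lambda)^{-1}(W+\bar A)u_{U^{(j)}}.$$
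On that set, the first term has $q$-norm at most $C\ell^{-1+1/q}n_{j-1}$. Riesz–Thorin interpolation gives $\|W\|_{q\to q}\le C\ell^{1-1/q}$, and (4) gives $\|\bar Au_{U^{(j)}}\|_\infty\le C\ell$. Thus
$$\|f^{(j)}\|_q\le C\ell^{-1/q}\|u_{U^{(j)}}\|_q+Cn^{1/q}.$$
Absorbing the first term on the right yields
$$\|u_{U^{(j)}}\|_q\le C\ell^{-1+1/q}n_{j-1}+Cn^{1/q},\qquad\|f^{(j)}\|_q\le C\ell^{-1}n_{j-1}+Cn^{1/q}.\tag{6}$$

At the private neighbors of $x$, the term $(D-\lambda)^{-1}Au_{X^{(j-1)}}$ has absolute value at least $c|u_x|/\ell$ and a common sign. For $j=1$ this gives
$$c\ell^{-1+1/q}n_0\le n_1+\|f^{(1)}\|_q,$$
so $n_0\le C\ell(n_1+n^{1/q})$.

For $j=2$, each $x\in X^{(1)}$ has at least $c\ell$ private neighbors $w$ whose label is opposite to that common sign. Since $\sigma_wu_w\ge-1$, these satisfy $c|u_x|/\ell\le1+|f^{(2)}_w|$. Therefore
$$c\ell^{-1+1/q}n_1\le n^{1/q}+\|f^{(2)}\|_q,$$
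and (6) gives $n_1\le C\ell n^{1/q}$. Hence $n_0\le C\ell^2n^{1/q}$, and (6) for $j=1$ completes the proof. □

*Proof of Lemma 4.2.* Let $\eta_0<\mu/2$ be given by Lemma 3.4 with $x_0=\kappa$ and $\rho=2$. We claim that $\|u_{X_\eta}\|_1=o(n)$ for every fixed $\eta$.

If $|\lambda-\kappa\ell|>\eta_0\ell$, this follows from Lemma 4.1 and Hölder's inequality. Otherwise, let $S$ index the $\lfloor\varepsilon_1n/\ell\rfloor$ largest entries of $|u|$. The remaining entries are $O(\ell)$ by (4). Lemma 3.4, with $p=p(2)>1$, gives
$$\|u\|_p^p\le C(C\ell)^{p-1}\|u\|_1\le Cn.$$
By Hölder's inequality, $\|u_{X_\eta}\|_1\le Cn^{1-\tau(p-1)/p}=o(n)$. This proves the claim.

Since $(L\sigma)_i=\sigma_i(d_i-s_i)$,
$$\lambda n=\langle L\sigma,u-t\mathbf 1\rangle=\sum_i(d_i-s_i)y_i .$$
The nonnegative weights $y_i$ sum to $n$ and put mass $o(n)$ on $X_\eta$. Thus $|\lambda-\beta\ell|\le3\eta\ell$. For small $\eta$, Lemma 4.1 now applies. As $\eta$ and $q$ are arbitrary, (5) follows. □

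The two remaining proofs share an identity. Let $Lu=\lambda u$ with $\lambda=(\beta+o(1))\ell$ and $\langle\sigma,u\rangle=n$, so that $\bar Au=\mu\ell\sigma$. Let $U\subset V\setminus\{v\}$ satisfy $d_i^v-\lambda\ge c\ell$ for $i\in U$, and put
$$R(\lambda)=\big[(D^v-\lambda-W^v)_{UU}\big]^{-1}.$$
Lemma 3.2(a) gives $\|W^v\|\le C\sqrt\ell$, so Lemma 3.3 applies to $R(\lambda)$. The eigenvalue equation becomes
$$u_U=R(\lambda)\big(\mu\ell\sigma_U+W^v_{UU^c}u_{U^c}-(L_vu)_U\big).\tag{7}$$
Also $\mu\ell R(\lambda)\sigma_U-\sigma_U=R(\lambda)(\mu\ell+\lambda-D^v+W^v)_{UU}\sigma_U$. Lemma 3.2(a) therefore gives
$$\|\mu\ell R(\lambda)\sigma_U-\sigma_U\|=o(\sqrt n),\qquad\|(L_vu)_U\|\le C\big(\sqrt\ell\,|u_v|+\|u_{N(v)}\|\big).\tag{8}$$
The first estimate does not require $\lambda$ to be an eigenvalue.

*Proof of Lemma 4.3.* Put $\eta=\mu/10$ and $U=\{i:|d_i^v-\kappa\ell|\le2\eta\ell\}$. Then $v\in U^c\subset X_\eta\cup\{v\}$. Define $f^v_w=n^{\tau/2}$ for $w\notin U$. For $w\in U$, define
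$$f^v_w=\sup_{|\lambda-\beta\ell|\le\delta_n\ell}\Big(\big|(\mu\ell R(\lambda)\sigma_U)_w-\sigma_w\big|+n^{\tau/2}\sum_{x\notin U}\big|(R(\lambda)W^v_{UU^c})_{wx}\big|\Big),$$
with value $\infty$ if an inverse does not exist. This vector depends only on $G^v$.

Bound the supremum of each term by its value at $\beta\ell$ plus the integral of the absolute value of its derivative, and use $R'=R^2$. By (8) and Lemma 3.3,
$$\|f^v\|_1\le o(n)+C\delta_nn+n^{\tau/2}n^{1-\tau+o(1)}.$$
So there is a deterministic $\epsilon_n\to0$ such that w.h.p. $\|f^v\|_1\le\epsilon_n^2n$ for every $v$.

Take $\delta$ from Lemma 3.1(b). The event that $v$ is $\delta$-reversed depends only on its star. It is invariant under permutations that fix $v$ and preserve the communities, and it implies $d_v\le\ell/\delta$. Conditionally on it, $\mathbb EA_{vw}\le C\ell/n$. Markov's inequality gives
$$\mathbb P\big(v\text{ is $\delta$-reversed},\ \|f^v\|_1\le\epsilon_n^2n,\ (Af^v)_v>\epsilon_n\ell\big)\le C\epsilon_n\pi_n.$$
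Comparing with Lemma 3.1(b), w.h.p. each community contains a $\delta$-reversed vertex $v$ with $(Af^v)_v\le\epsilon_n\ell$.

For such a vertex, (5), (7), (8) and the Cauchy–Schwarz inequality give
$$\|(u-\sigma)_{N(v)}\|_1\le\epsilon_n\ell+C|u_v|+C\ell^{-1/2}\|u_{N(v)}\|.$$
Hence $\|(u-\sigma)_{N(v)}\|_1\le o(\ell)+C|u_v|$. The eigenvalue equation at $v$ becomes
$$(d_v-\beta\ell+o(\ell))\,\sigma_vu_v=s_v+o(\ell).$$
Because $v$ is $\delta$-reversed, $\sigma_vu_v<0$. □

*Proof of Theorem 2.1, part 1.* By Lemmas 3.1(a) and 3.2(e), $\lambda=\lambda_2=(\beta+o(1))\ell$ and $d_i-\lambda\ge\delta\ell/2$ for all $i$. The matrix $D-\lambda-W$ is invertible and maps $u$ to $\bar Au$. Thus $\langle\sigma,u\rangle\ne0$, and we scale $u$ so that $\langle\sigma,u\rangle=n$.

Take $U=V\setminus\{v\}$. For $\lambda'\in n^{-1}\mathbb Z\cap[0,\kappa\ell]$, the vector $z=\mu\ell R(\lambda')\sigma_U$, when defined, is independent of the star of $v$. For the grid point nearest to $\lambda$, (7) and (8) give
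$$\|z-\sigma_U\|=o(\sqrt n),\qquad\|u_U-z\|\le C\|u\|_\infty/\sqrt\ell.$$

Fix $\epsilon>0$. If $B=\{w:|z_w-\sigma_w|>\epsilon\}$ has size $o(n)$, the number of hyperedges through $v$ that meet $B$ has conditional mean $o(\ell)$. It exceeds $\epsilon\ell$ with probability $n^{-\omega(1)}$. A union bound over $v$ and $\lambda'$ shows that w.h.p.
$$\|A(u-\sigma)\|_\infty\le C\epsilon\ell(1+\|u\|_\infty).$$
Insert this into $(d_v-\lambda)\sigma_vu_v=s_v+\sigma_v(A(u-\sigma))_v$. For small $\epsilon$ it first gives $\|u\|_\infty\le C$. It then gives $(d_v-\lambda)\sigma_vu_v\ge(\delta-C\epsilon)\ell>0$ for every $v$. □

## 5 Uninformative Eigenvectors

### 5.1 Sketch of Proof

Let $F_\pm$ be the empirical distribution of the entries of $u$ on $V_\pm$. Then $\operatorname{ov}(u)$ is the Kolmogorov distance between $F_+$ and $F_-$. We show that this pair almost solves a distributional equation, and that all such approximate solutions have $F_+\approx F_-$.

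The equation is a cavity recursion in the tradition of [AAT73]. We justify it by an entropy argument related to the pinning lemma [Mon08]. We analyze it by contraction in a Zolotarev metric, as in [NR04].

Fix $x_0>0$ with $x_0\notin\{\beta,\kappa\}$, and put $g=\kappa-x_0$. Since $\mu<\kappa$, we can choose constants
$$\frac{\mu}{|g|}<\rho<\rho'<\frac{\kappa}{|g|}.$$
The left inequality will give contraction, and the right one allows Lemma 3.4. Let $p=p(\rho)$ and $p'=p(\rho')$. Choose $\eta$ small enough for Lemma 3.4 with both $\rho$ and $\rho'$, and such that
$$10\eta<\operatorname{dist}(x_0,\{0,\beta,\kappa\}),\qquad\mu<\rho(|g|-2\eta).\tag{9}$$
Call an eigenpair *admissible* if $|\lambda-x_0\ell|\le\eta\ell$ and $\|u\|_p^p=n$.

**The recursion.** Using independent Poisson variables, let
$$N_0=\sum_m(m-1)\operatorname{Poi}(b_m\ell),\qquad N_1=\sum_m(m-1)\operatorname{Poi}((\gamma_m-b_m)\ell).$$
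Their means are $\beta\ell$ and $\mu\ell$. The random list $\mathcal L_\pm$ consists of $N_0$ uniform vertices of $V$ and $N_1$ uniform vertices of $V_\pm$, all independent. For a vector $z$ and a list $\mathcal L$, define
$$\Phi_\lambda(z,\mathcal L)=\frac{\sum_{x\in\mathcal L}z_x}{h},\qquad h=\big(\text{the point of }[(\kappa-\eta)\ell,(\kappa+\eta)\ell]\text{ nearest to }|\mathcal L|\big)-\lambda.$$
Thus $|h-g\ell|\le2\eta\ell$. Let $T_\pm$ be the law of $\Phi_\lambda(u,\mathcal L_\pm)$, with $(\lambda,u)$ held fixed.

**Test functions.** If $p\le1$, let $[\psi]$ be the $p$-Hölder constant of $\psi$. If $p>1$, let it be the $(p-1)$-Hölder constant of $\psi'$. In both cases $[\psi(a+b\,\cdot)]=|b|^p[\psi]$.

Let $\Psi_0$ consist of the functions with $[\psi]\le1$ and $\psi(0)=0$, and also $\psi'(0)=0$ if $p>1$. These satisfy $|\psi(x)|\le|x|^p$. Put $\Psi=\Psi_0$ if $p\le1$, and $\Psi=\Psi_0\cup\{\pm\mathrm{id}\}$ if $p>1$. We write $F(\psi)=\int\psi\,dF$ and $\delta_*=\ell^{-0.99}$.

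The following four lemmas hold w.h.p., simultaneously for all admissible eigenpairs.

**Lemma 5.1.** *(Moments) The laws $F_\pm$ and $T_\pm$ have absolute moments of orders $p$ and $p'$ bounded by $C$. If $\Delta=u_\xi-u_{\xi'}$ for independent uniform $\xi,\xi'\in V$, then $\mathbb E[\,|\Delta|;\ |\Delta|\le C\ell\,]\ge c$.*

**Lemma 5.2.** *(Cavity equation) $|F_\pm(\psi)-T_\pm(\psi)|\le\delta_*$ for all $\psi\in\Psi$.*

**Lemma 5.3.** *(Contraction) $|F_+(\psi)-F_-(\psi)|\le C\delta_*$ for all $\psi\in\Psi$.*

**Lemma 5.4.** *(Anti-concentration) Every interval of length $\ell^{-7/8}$ has $F_\pm$-measure at most $C\ell^{-0.115}$.*

For $1/\ell\le r\le1$, call $\psi:\mathbb R\to[0,1]$ *$r$-smooth* if $|\psi'|\le100/r$ and $|\psi''|\le100/r^2$. Such a function has $[\psi]\le Cr^{-p}\le C/r$. Hence Lemmas 5.2 and 5.3 apply to it with error $C\delta_*/r$.

*Proof of Theorem 2.2.* Approximate $\mathbf 1_{(t,\infty)}$ by an $r$-smooth function that agrees with it outside $[t,t+r]$, where $r=\ell^{-7/8}$. Lemmas 5.3 and 5.4 give
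$$\operatorname{ov}(u)\le C\delta_*/r+C\ell^{-0.115}\le\ell^{-1/10}$$
for all admissible eigenpairs. Finitely many intervals $(x_0-\eta,x_0+\eta)$ cover the compact set
$$\{x\in[c,C]:|x-\beta|\ge\varepsilon,\ |x-\kappa|\ge\varepsilon\}.$$
The eigenvectors for $\lambda=0$ are constant and have overlap zero. □

*Proof of Corollary 2.3.* Let $z$ be supported on the vertices of Lemma 3.1(c). Since $\bar A\succeq0$, we have $z^\top Lz\le((\beta-\delta)\ell+C\sqrt\ell)\|z\|^2$. The min-max principle gives $\lambda_k\le(\beta-\delta/2)\ell$ for $k\le n^{1-J-\varepsilon}$, and Theorem 2.2 applies. □

### 5.2 Proof

*Proof of Lemma 5.1.* Let $S$ index the $\lfloor\varepsilon_1n/\ell\rfloor$ largest entries of $|u|$. Outside $S$, all entries are $O(\ell)$. Lemma 3.4 for $\rho'$ gives
$$\|u\|_{p'}^{p'}\le C\|u_{S^c}\|_{p'}^{p'}\le C(C\ell)^{p'-p}n\le Cn .$$
This handles $F_\pm$. For $T_\pm$, condition on $N_0,N_1$ and use (2).

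Next apply Lemma 3.4 for $\rho$ with $t=u_{\xi'}$, and average over $\xi'\notin S$. This gives $\mathbb E[|\Delta|^p;|\Delta|\le C\ell]\ge c$. On this range $|\Delta|^p\le C|\Delta|+C/\ell$, which finishes the proof. □

*Proof of Lemma 5.2.* We treat $V_+$; the other case is symmetric. The idea is that $u$ is determined by $\lambda$, by its values on the small set $X=X_\eta$, and by a well-conditioned linear system. Those few numbers carry too little information to affect the law of a typical star.

**Step 1: a finite class of tests.** Let $\Theta=n^{\tau/20}$, and compose each $\psi\in\Psi$ with the projection onto $[-\Theta,\Theta]$. By Lemma 5.1, this changes $F_+(\psi)$ and $T_+(\psi)$ by at most $C\Theta^{p-p'}\le1/\ell$. The truncated functions are bounded by $\Theta^2$ and satisfy
$$|\psi(x+y/\ell)-\psi(x)|\le\frac C\ell(1+|x|^p+|y|^p).\tag{10}$$
Recording rounded values on a grid of mesh $(\Theta\ell)^{-2}$ shows that this class has a $C/\ell$-net in the supremum norm, of log-cardinality at most $C\Theta^3\ell^3$.

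Let $\mathcal E$ be the event that Lemmas 3.2 and 3.4 hold and an admissible eigenpair exists. On $\mathcal E$, choose an admissible $(\lambda,u)$ and a net function $\psi$ that maximize $F_+(\psi)-T_+(\psi)$ to within $1/\ell$. These choices are functions of $G$. Off $\mathcal E$, put $\psi=0$. By Markov's inequality it suffices to prove
$$\mathbb E\,[F_+(\psi)-T_+(\psi)]\le C/\ell.\tag{11}$$
Since $|\psi|\le n^{\tau/10}$, events of probability at most $n^{-\tau/4+o(1)}$ can be discarded. We call them *negligible*.

**Step 2: an almost independent star.** Round $u$ and $\lambda$ to multiples of $n^{-3}$, obtaining $\hat u$ and $\hat\lambda$. Let $Y=(X,\hat u_X,\hat\lambda,\psi)$ on $\mathcal E$, and let $Y$ be a dummy symbol otherwise. Because $\|u\|_1\le n^{1+o(1)}$, the entropy of $Y$ is at most $C\ell n^{1-\tau}$.

Let $k=\lfloor n^{1-\tau/2}\rfloor$. Independently of $G$, draw independent uniform vertices $\mathbf w=(w_1,\dots,w_k)$ from $V_+$. Put $H_j=\{w_1,\dots,w_j\}$ and $\Sigma_j=G^{H_{j-1}}\setminus G^{H_j}$. The chain rule for mutual information gives
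$$\sum_{j=1}^k\mathbb I(Y;\Sigma_j\mid G^{H_j},\mathbf w)\le C\ell n^{1-\tau}.$$
Fix a deterministic $j$ whose term is at most $C\ell n^{-\tau/2}$. Write $w=w_j$, $H=H_j$, $H'=H_{j-1}$ and $\Sigma=\Sigma_j$.

Given $\mathbf w$, the hypergraphs $\Sigma$ and $G^H$ are independent. By Pinsker's inequality, replacing $\Sigma$ with a fresh conditionally independent copy changes the law of $(\mathbf w,Y,G^H,\Sigma)$ by at most $n^{-\tau/4+o(1)}$ in total variation.

Except on a negligible event, $w\notin H'$ and no hyperedge through $w$ meets $H'$. Then $\Sigma$ is the whole star, and the same holds for the fresh copy. By Poisson approximation, the multiset of neighbors in a fresh star is within total variation $O(\ell^2/n)$ of $\mathcal L_+$.

**Step 3: rebuilding $u$ without the star.** For $B\in\{H,H'\}$, let $U_B=V\setminus(X\cup B)$ and $Q_B=(L^B-\hat\lambda)_{U_BU_B}$. Define $z^B$ by
$$z^B=0\ \text{ on }B,\qquad z^B=\hat u\ \text{ on }X\setminus B,\qquad(L^B-\hat\lambda)z^B=0\ \text{ on }U_B.$$
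Set $z^B=0$ if $Q_B$ is singular or $Y$ is the dummy symbol. In all cases, $z^B$ is a function of $(B,Y,G^B)$.

Since $|B|\le k$, except on a negligible event every vertex outside $B$ lies in $O(1)$ hyperedges that meet $B$. Work on the intersection of this event with $\mathcal E$. On $U_B$, the matrices $L^B$ and $L$ then differ by $O(1)$, both in spectral norm and in $1\to1$ norm.

By Weyl's inequality, the eigenvalues of $L^B_{U_BU_B}$ lie within $(\eta+o(1))\ell$ of $\{0,\beta\ell,\kappa\ell\}$. So (9) gives $\|Q_B^{-1}\|\le C/\ell$. Lemma 3.3 applies to $Q_0=Q_B+\bar A_{U_BU_B}$. Moreover,
$$Q_B^{-1}=Q_0^{-1}+Q_B^{-1}\bar A_{U_BU_B}Q_0^{-1},\qquad\|\bar Az\|\le C\ell n^{-1/2}\|z\|_1.$$
Hence $\|Q_B^{-1}\|_{1\to1}\le n^{o(1)}$. Subtracting the equations for $u$ and $z^B$ gives
$$\|u-z^B\|_1\le\|u_B\|_1+n^{o(1)}\|(L-L^B)u\|_1+o(1).$$

Given $G$, each vertex or hyperedge meets $B$ with probability $O(k/n)$. The right side therefore has expectation at most $n^{1-\tau/2+o(1)}$. The vertex $w$ is independent of $(G,H')$, and we take $\mathcal L_+$ independent of $(G,\mathbf w)$. Markov's inequality shows that, except on a negligible event,
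$$|u_w-z^{H'}_w|+(A|u-z^{H'}|)_w\le1,\qquad\sum_{x\in\mathcal L_+}|u_x-z^H_x|\le1.\tag{12}$$

**Step 4: the effect of one star.** Discard the negligible event $w\in X$. Let $a=(A_{xw})_{x\in U_H}$ and $b=Q_H^{-1}a$. Then $\|b\|\le C/\sqrt\ell$. For $x\in U_H$,
$$(d_x^H-\hat\lambda)b_x=a_x+(A^Hb)_x=O(1),$$
because the rows of $A^H$ have norm $O(\sqrt\ell)$. Thus $\|b\|_\infty\le C/\ell$.

Since $L^{H'}=L^H+L_w$, we have $Q_H(z^{H'}-z^H)_{U_H}=-(L_wz^{H'})_{U_H}$. Consequently,
$$|(A(z^{H'}-z^H))_w|=|\langle b,(L_wz^{H'})_{U_H}\rangle|\le C|z^{H'}_w|+\frac C\ell(A|z^{H'}|)_w .$$
Identify $\Sigma$ with its multiset of neighbors. Since $u_w=(Au)_w/(d_w-\lambda)$, the last bound and (12) give
$$|u_w-\Phi_{\hat\lambda}(z^H,\Sigma)|\le\frac C\ell\Big(1+|u_w|+\frac{(A|u|)_w}{\ell}\Big).$$
By (2), the expression in parentheses has bounded $p$-th moment over uniform $w$.

Now apply (10), then Step 2, and then (10) with (12):
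$$\begin{aligned}\mathbb E\psi(u_w)&=\mathbb E\psi(\Phi_{\hat\lambda}(z^H,\Sigma))+O(1/\ell)\\&=\mathbb E\psi(\Phi_{\hat\lambda}(z^H,\mathcal L_+))+O(1/\ell)\\&=\mathbb E\psi(\Phi_\lambda(u,\mathcal L_+))+O(1/\ell).\end{aligned}$$
The middle step is valid because $\psi$, $\hat\lambda$ and $z^H$ are functions of $(\mathbf w,Y,G^H)$. This proves (11). □

*Proof of Lemma 5.3.* Let $\nu=F_+-F_-$ and $\zeta=\sup_{\psi\in\Psi_0}|\nu(\psi)|$, which is at most $2$. Change $\mathcal L_-$ into $\mathcal L_+$ by replacing its last $N_1$ vertices one at a time. This gives
$$T_+(\psi)-T_-(\psi)=\nu(\mathcal K\psi),\qquad\mathcal K\psi(x)=\mathbb E\sum_{i=1}^{N_1}\psi\Big(\frac{Z_i+x}{h}\Big),$$
where $Z_i$ is the sum of $u$ over the other vertices of the list at the $i$-th replacement. For $\psi\in\Psi_0$, (9) gives
$$[\mathcal K\psi]\le\frac{\mu\ell}{((|g|-2\eta)\ell)^p}=\frac{(1+o(1))\mu}{\rho(|g|-2\eta)}\le\theta$$
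for a constant $\theta<1$. If $p\le1$, Lemma 5.2 yields $\zeta\le\theta\zeta+2\delta_*$, and we are done.

If $p>1$, first take $\psi=\mathrm{id}$. Lemma 5.2 gives
$$\big|1-\mathbb E[N_1/h]\big|\,|\nu(\mathrm{id})|\le2\delta_*.$$
The number $\mathbb E[N_1/h]$ lies between $\mu/(g-2\eta)$ and $\mu/(g+2\eta)$. It is bounded away from $1$, because $|g-\mu|=|\beta-x_0|>10\eta$. Thus $|\nu(\mathrm{id})|\le C\delta_*$.

For $\psi\in\Psi_0$ we have $|\psi'(x)|\le|x|^{p-1}\le1+|x|$. The first moments of $F_\pm$ are bounded, so $|(\mathcal K\psi)'(0)|\le C$. Subtracting the affine part of $\mathcal K\psi$ gives
$$\zeta\le\theta\zeta+C|\nu(\mathrm{id})|+2\delta_*,$$
and hence $\zeta\le C\delta_*$. □

For the last lemma we use two classical inequalities. Let $Z_i$ be independent, and let $\Delta_i=Z_i-Z_i'$, where the $Z_i'$ are independent copies. Esseen's inequality [Ess68] states that, for $R>0$,
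$$\sup_t\mathbb P\Big(\sum_iZ_i\in[t,t+R]\Big)\le C\Big(\sum_i\mathbb E\min(\Delta_i^2/R^2,1)\Big)^{-1/2}.$$
Lévy's inequality [LT91, Proposition 2.3] states that
$$\mathbb P\big(\max_i|\Delta_i|>R\big)\le2\,\mathbb P\Big(\Big|\sum_i\Delta_i\Big|>R\Big).$$

*Proof of Lemma 5.4.* With $\Delta$ as in Lemma 5.1, we claim that
$$\mathbb E\min(\Delta^2/\ell^{1/4},1)\ge c\ell^{-3/4}.\tag{13}$$
By Lemma 5.1, one of the following two cases holds for a constant $c_1>0$.

*Case 1:* $\mathbb E[|\Delta|;\ c_1\le|\Delta|\le\ell^{3/4}]\ge c_1$. On this range, $\min(\Delta^2/\ell^{1/4},1)\ge|\Delta|\ell^{-3/4}$ for large $n$, so (13) follows.

*Case 2:* $\mathbb P(|\Delta|>\ell^{3/4})\ge c_1/\ell$. Take two copies of $\Phi_\lambda(u,\mathcal L_+)$ that differ only by resampling the first $N_0$ vertices. We have $N_0\ge\beta\ell/2$ with probability $1-O(1/\ell)$, and $|h|\le C\ell$. By Lévy's inequality, the two copies differ by more than $4r$ with probability at least $c$, for some $r\asymp\ell^{-1/4}$.

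Hence $T_+(|x-t|>2r)\ge c/2$ for every $t$. Lemma 5.2, applied to an $r$-smooth function, gives $F_+(|x-t|>r)\ge c/3$ for every $t$. Thus $\mathbb P(|\Delta|>r)\ge c/6$, which implies (13).

Now condition on $N_0$, $N_1$ and the last $N_1$ vertices of $\mathcal L_\pm$. Esseen's inequality with $R=\ell^{1/8}$, together with (13), shows that every interval of length $3\ell^{-7/8}$ has $T_\pm$-measure at most $C\ell^{-1/8}$. Applying Lemma 5.2 to an $\ell^{-7/8}$-smooth function transfers this bound to $F_\pm$ on the middle third of the interval. The additional error is $C\delta_*\ell^{7/8}=C\ell^{-0.115}$. □

## 6 Conclusion

Under (A), the threshold for exact recovery by a sweep cut of one eigenvector of the combinatorial Laplacian is $\min(I,J)=1$, for uniform and non-uniform hypergraphs alike. No choice of eigenvector or level goes below the min-bisection threshold, and for hypergraphs the method can stop short of it. Away from the eigenvalues $\beta\log n$ and $\kappa\log n$, no eigenvector achieves even weak recovery.

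Three cases are not covered. We do not treat the boundaries $\min(I,J)=1$ and $\gamma=1$, or degrees much larger than $\log n$. For eigenvalues $(\kappa+o(1))\log n$, which form the bulk of the spectrum, we exclude exact recovery but not weak recovery. We expect these eigenvectors to be uninformative too, but the linear system in Step 3 of Lemma 5.2 is no longer well conditioned there.
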